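# Sharp Scale Invariant Guarantees for Sampling in the Finite Difference Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal with a nearly sparse gradient can be recovered by sampling the gradient, applying any synthesis algorithm with an $\ell_1$ error guarantee, and returning to the signal domain with a few additional measurements. For $L$-dimensional arrays with $d$ entries, Giryes proved that $O(k\log(d/k))$ measurements give a stable recovery in $\ell_2$, up to a logarithmic factor. This guarantee is scale invariant only for images. When $L\ge3$ it says little about coarse errors.

We prove the scale invariant guarantee in every dimension, in a norm that dominates $\ell_2$ and may exceed it by a power of $d$. With the same order of measurements, the loss is $\log^{1/4}(d/k)$ for $L=2$, $\sqrt{\log\log(d/k)}$ for $L=3$, and a constant for $L\ge4$. When $k$ is a power of $d$, no sensing matrix and no decoder can improve these orders. For $L\ge4$ we also obtain the optimal error at the Sobolev exponent $L/(L-1)$. For a fixed signal the loss disappears in every dimension.

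## 1. Introduction

Compressed sensing seeks a signal $\mathbf x\in\mathbb R^d$ from a few noisy measurements
$$\mathbf y=\mathbf M\mathbf x+\mathbf e,\qquad \mathbf M\in\mathbb R^{m\times d},\quad \|\mathbf e\|_2\le\eta .$$
In the analysis model, the prior knowledge is that $\mathbf\Omega\mathbf x$ is nearly sparse for a given operator $\mathbf\Omega$. We measure this by $\sigma_k(\mathbf\Omega\mathbf x)$, where $\sigma_k(\boldsymbol\alpha)=\|\boldsymbol\alpha-[\boldsymbol\alpha]_k\|_1$ and $[\boldsymbol\alpha]_k$ keeps the $k$ largest entries in magnitude.

In this paper $\mathbf x$ is an array of dimension $L\ge2$ and side $N$, a power of two, so $d=N^L$. The operator $\mathbf\Omega$ is the $L$D-DIF operator, which lists the differences of neighboring entries. We write $\mathrm{TV}(\mathbf z)=\|\mathbf\Omega\mathbf z\|_1$ and $\Lambda_k=\log(ed/k)$. Positive constants $c,C$ may depend on $L$ and on the synthesis program.

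Giryes [1] proposed to measure $\mathbf A\mathbf\Omega\mathbf x$ and $\mathbf B\mathbf x$, to estimate $\mathbf\Omega\mathbf x$ from the first block by a synthesis algorithm, and to use the second block to lift this estimate to a signal. His Theorem 2.4 states that for $L=2$
$$\|\hat{\mathbf x}-\mathbf x\|_2\le C\log(d/k)\Big(\eta+\frac{\sigma_k(\mathbf\Omega\mathbf x)}{\sqrt k}\Big),\tag{1}$$
and a corollary extends it to all $L$ with the factor $\log d$. Both rest on the strong Sobolev inequalities of Needell and Ward [2, 3]. Cai and Xu [4] proved exact recovery from $O(k\log N)$ Gaussian measurements when $L\ge3$. Adcock, Dexter and Xu [5] gave $\ell_2$ bounds for Fourier and Walsh sampling in every dimension.

The $\ell_2$ norm has the scaling of the total variation only when $L=2$. The indicator of a cube of side $r$ has variation of order $r^{L-1}$, but $\ell_2$ norm $r^{L/2}$. To restore the scaling, view arrays as functions on $[0,N)^L$ that are constant on unit cubes. Each dyadic cube $Q$ of side $r_Q\ge2$ carries $2^L-1$ Haar functions $\psi$, which take the values $\pm1$ on $Q$. Define the invertible matrix $\mathbf W$ by
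$$\mathbf W\mathbf z=\Big(N^{-1}\langle\mathbf z,1\rangle,\ \big(r_Q^{-1}\langle\mathbf z,\psi\rangle\big)_{Q,\psi}\Big).$$
This is the orthonormal Haar transform with weights $r_Q^{L/2-1}$. Thus $\|\mathbf W\mathbf z\|_2\ge\|\mathbf z\|_2$, with equality for $L=2$, and the ratio can reach $N^{L/2-1}$.

Cohen, Dahmen, Daubechies and DeVore [6, Theorem 1.1 with $\gamma=0$] showed that, leaving out the first entry, the $j$-th largest entry of $\mathbf W\mathbf z$ satisfies
$$|(\mathbf W\mathbf z)_{(j)}|\le C\,\mathrm{TV}(\mathbf z)/j .\tag{2}$$
(Their theorem is on $\mathbb R^L$; subtract the mean and extend by zero.)

For $L\ge3$, the unweighted Haar coefficients decay geometrically with the scale, and the logarithm in the $\ell_2$ bound can be removed by summing a geometric series. With the weights, all scales contribute equally, and the argument of [2, 3] loses a full logarithm. The question is how much of this loss is real.

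### 1.1 Our Contribution

For $t\ge1$ and $1\le m\le d$ set
$$\tau_L(t)=\begin{cases}\sqrt t,&L=2,\\ \log(et),&L=3,\\ 1,&L\ge4,\end{cases}\qquad\qquad \omega_L(m)=\sqrt{\frac{\Lambda_m\,\tau_L(\Lambda_m)}{m}} .$$
We show that $O(k\Lambda_k)$ measurements give, for all signals simultaneously,
$$\|\mathbf W(\hat{\mathbf x}-\mathbf x)\|_2\le C\sqrt{\tau_L(\Lambda_k)}\Big(\eta+\frac{\sigma_k(\mathbf\Omega\mathbf x)}{\sqrt k}\Big),\tag{3}$$
and we prove a matching lower bound when $k$ is a power of $d$. A lossless scale invariant guarantee at the usual sampling rate therefore exists exactly when $L\ge4$.

The main new cases are $L\ge3$. For $L=2$, the Gaussian estimate behind (3) is the $\log^{3/4}$ law of Leighton and Shor [7]; see also Ding and Wirth [8]. We include that case because the same proofs cover it.

Our upper bound approximates a set by half-spaces on dyadic cubes, as in Donoho's wedgelets [9], and proves a square sum estimate in the spirit of Jones [10]. It uses the semigroup method of Bakry and Ledoux [11], which Mossel and Neeman [12] applied to measure closeness to half-spaces. The surfaces in our lower bound are modeled on the multiscale curves of [7].

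Section 2 gives the scheme and its guarantees, Section 3 gives the lower bound, and Section 4 concludes.

## 2. Sampling with Weighted Haar Measurements

We begin with the recovery task.

**Definition 2.1 (Problem $\mathcal P$).** Recover $\mathbf x$ from $\mathbf y_1=\mathbf A\mathbf\Omega\mathbf x+\mathbf e_1\in\mathbb R^{m_1}$ and $\mathbf y_2=\mathbf B\mathbf x+\mathbf e_2\in\mathbb R^{m_2}$, where $\|\mathbf e_1\|_2,\|\mathbf e_2\|_2\le\eta$. We are given a synthesis program $\mathcal A$ such that, for all $\boldsymbol\alpha$ and all such $\mathbf e_1$,
$$\|\boldsymbol\alpha-\mathcal A(\mathbf A\boldsymbol\alpha+\mathbf e_1)\|_1\le C\big(\sqrt k\,\eta+\sigma_k(\boldsymbol\alpha)\big).\tag{4}$$

This is the assumption made in [1]. It holds with high probability for $\ell_1$-minimization with a normalized Gaussian $\mathbf A$ and $m_1=O(k\Lambda_k)$ [13].

### 2.1 Guarantees for the $L$D-DIF Operator

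We take $\mathbf B=\mathbf\Gamma\mathbf W$, where $\mathbf\Gamma\in\mathbb R^{m_2\times d}$ has independent $\mathcal N(0,1/m_2)$ entries. The columns of $\mathbf W$ have bounded norms, so the weights change the expected sensing energy $\mathbb E\|\mathbf B\|_F^2$ only by a constant factor.

**Theorem 2.2 (Scale invariant strong Sobolev inequality).** *Let $128\le m_2\le d$. With probability at least $1-e^{-m_2/32}$,*
$$\|\mathbf W\mathbf z\|_2\le4\|\mathbf B\mathbf z\|_2+C\,\omega_L(m_2)\,\mathrm{TV}(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^d.\tag{5}$$

The proof is in Section 2.3. The decoder is that of [1].

> **Algorithm 1.** Given $\mathbf y_1,\mathbf y_2$ and $\eta$:
>
> 1. Compute $\hat{\mathbf w}=\mathcal A(\mathbf y_1)$.
> 2. Return a minimizer $\hat{\mathbf x}$ of $\|\mathbf\Omega\tilde{\mathbf x}-\hat{\mathbf w}\|_1$ subject to $\|\mathbf B\tilde{\mathbf x}-\mathbf y_2\|_2\le\eta$.

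**Theorem 2.3 (Scale invariant recovery).** *Consider Problem $\mathcal P$ with $\mathbf B$ satisfying (5). For every $\mathbf x$ and all admissible noise, Algorithm 1 gives*
$$\|\mathbf W(\hat{\mathbf x}-\mathbf x)\|_2\le8\eta+C\,\omega_L(m_2)\big(\sqrt k\,\eta+\sigma_k(\mathbf\Omega\mathbf x)\big).$$
*In particular, (3) holds if $m_2\ge k\Lambda_k$. It holds without the factor $\sqrt{\tau_L(\Lambda_k)}$ if $m_2\ge k\Lambda_k\tau_L(\Lambda_k)$.*

*Proof:* Let $\mathbf z=\hat{\mathbf x}-\mathbf x$. Since $\mathbf x$ is feasible, $\|\mathbf B\mathbf z\|_2\le2\eta$. Minimality and (4) give
$$\mathrm{TV}(\mathbf z)\le2\|\mathbf\Omega\mathbf x-\hat{\mathbf w}\|_1\le C\big(\sqrt k\,\eta+\sigma_k(\mathbf\Omega\mathbf x)\big).\tag{6}$$
Now apply (5). The special cases use $\Lambda_{m_2}\le\Lambda_k$. $\square$

**Corollary 2.4 (Recovery down to the Sobolev exponent).** *Put $\tau=\tau_L(\Lambda_k)$, and suppose also that $m_2\ge k\Lambda_k$ and $k\ge\tau$. Then for $L/(L-1)\le q\le2$,*
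$$\|\hat{\mathbf x}-\mathbf x\|_q\le C(\tau/k)^{1-1/q}\big(\sqrt k\,\eta+\sigma_k(\mathbf\Omega\mathbf x)\big).$$

*Proof:* Write $\mathbf z=\sum b_\psi\psi$, treating the constant function as a Haar function of side $N$. The inequality $\|\mathbf z\|_q^q\le\sum r_Q^L|b_\psi|^q$ holds for $q=1$ and $q=2$, and hence between them by the Riesz–Thorin theorem. The entries of $\mathbf W\mathbf z$ are $r_Q^{L-1}b_\psi$, and $q(L-1)\ge L$. So $\|\mathbf z\|_q\le\|\mathbf W\mathbf z\|_q$.

Apply Hölder's inequality to the first entry and the $s$ largest other entries, and apply (2) to the rest:
$$\|\mathbf W\mathbf z\|_q\le Cs^{1/q-1/2}\|\mathbf W\mathbf z\|_2+Cs^{1/q-1}\mathrm{TV}(\mathbf z).$$
Take $s=\lceil k/\tau\rceil$ and use (3) and (6). $\square$

### 2.2 Guarantees for a Fixed Signal

If the signal is chosen independently of $\mathbf\Gamma$, a second synthesis call removes the loss, also for images. The argument combines (2) with the usual approach to instance optimality in probability [14].

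Let $\mathcal A'$ be a program with $\|\boldsymbol\alpha-\mathcal A'(\mathbf\Gamma\boldsymbol\alpha+\mathbf e)\|_2\le C\|\mathbf e\|_2$ for all $k$-sparse $\boldsymbol\alpha$ and all $\mathbf e$. CoSaMP [15] achieves this, to any desired precision, with high probability when $m_2\ge Ck\Lambda_k$. Define
$$\mathbf x_0\in\operatorname*{argmin}_{\tilde{\mathbf x}}\|\mathbf\Omega\tilde{\mathbf x}-\mathcal A(\mathbf y_1)\|_1,\qquad \hat{\mathbf x}=\mathbf x_0+\mathbf W^{-1}\mathcal A'(\mathbf y_2-\mathbf B\mathbf x_0).$$

**Proposition 2.5.** *Fix $\mathbf A$, $\mathbf x$ and $\mathbf e_1$. Outside an event of probability $e^{-m_2/2}$, whenever $\mathcal A'$ has the stated property,*
$$\|\mathbf W(\hat{\mathbf x}-\mathbf x)\|_2\le C\big(\eta+\sigma_k(\mathbf\Omega\mathbf x)/\sqrt k\big).$$

*Proof:* Let $\mathbf c=\mathbf W(\mathbf x-\mathbf x_0)$ and $\mathbf v=\mathbf c-[\mathbf c]_k$. By (2), $\|\mathbf v\|_2\le C\,\mathrm{TV}(\mathbf x-\mathbf x_0)/\sqrt k$, and (6) holds for $\mathbf x-\mathbf x_0$. As $\mathbf v$ does not depend on $\mathbf\Gamma$, we have $\|\mathbf\Gamma\mathbf v\|_2\le2\|\mathbf v\|_2$ outside an event of probability $e^{-m_2/2}$. The input of $\mathcal A'$ is $\mathbf\Gamma[\mathbf c]_k+(\mathbf\Gamma\mathbf v+\mathbf e_2)$, so its output is within $C(\|\mathbf v\|_2+\eta)$ of $\mathbf c$. $\square$

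### 2.3 Proof of the Strong Sobolev Inequality

We first work in one cube $Q_0=[0,2^J)^L$ with $J\ge1$, and put $\theta=J^{-1/2}$. Let $\mathbf W_0$ be the transform $\mathbf W$ of this cube without its first entry. It acts on any integrable function. Sets $S\subseteq Q_0$ are unions of unit cubes, and $P(S)=\mathrm{TV}(1_S)$ is computed inside $Q_0$. A dyadic cube $Q$ has center $\xi_Q$, parent $\hat Q$ and concentric dilates $\kappa Q$. All cubes are half-open.

**Labels.** Put $K=\sqrt L+3$. For $Q$ of side $r$, consider the affine functions $A$ with $|\nabla A|=1$ and $|A(\xi_Q)|\le Kr$. Fix a maximal subset $\mathcal N_Q$ of them that is $\theta r$-separated in $L^\infty(Q)$.

A *label* $\lambda_Q$ is an element of $\mathcal N_Q$, called affine, or one of the constants $\pm1$. For $Q\ne Q_0$ put
$$a_Q=1_Q\big(1_{\{\lambda_Q>0\}}-1_{\{\lambda_{\hat Q}>0\}}\big),\qquad 
\beta_Q=\begin{cases}0,&\lambda_Q\text{ constant and }a_Q=0,\\ \theta+r^{-1}\|\lambda_Q-\lambda_{\hat Q}\|_{L^\infty(Q)},&\text{both labels affine},\\ 1,&\text{otherwise.}\end{cases}$$

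By a volume comparison, at most $(2j+1)^{L+1}$ elements of $\mathcal N_Q$ lie within $j\theta r$ of a given affine function, and $|\mathcal N_Q|\le C\theta^{-L-1}$. So for every value of $\lambda_{\hat Q}$,
$$\sum_{\lambda_Q}e^{-J\beta_Q^2}\le C.\tag{7}$$

If $a_Q\ne0$, then $\beta_Q\ge\theta$ and $a_Q$ is supported in the intersection of $Q$ with a slab of width $C\beta_Qr$. This gives
$$\|a_Q\|_1\le C\beta_Qr^L,\qquad \|\mathbf W_0^*\mathbf W_0a_Q\|_\infty\le C\tau_L(J)\,\beta_Q\,r^{L-2}.\tag{8}$$
To check the second bound for $L=2$, note that $\mathbf W_0^*\mathbf W_0$ averages on unit squares and subtracts the mean. The left side is then at most $2\le2\beta_Q/\theta$.

For $L\ge3$, the kernel $\sum r_Q^{-2}\psi(\xi)\psi(\xi')$ is bounded in modulus by $C|\xi-\xi'|^{-2}$. Integrate it over the section of $Q$ by a hyperplane parallel to the slab, at distance $s$ from $\xi$. The result is at most $C\log(2+r/s)$ for $L=3$, and at most $Cr^{L-3}$ for $L\ge4$. Integrating across the slab proves (8). This is the only step where the three regimes differ.

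**Approximation by half-spaces.** Extend $S$ periodically to $\mathbb R^L$ by reflections in the faces of $Q_0$. Let $\mu$ be the surface measure on the boundary of the extension. For fixed $\kappa$, the sum of $\mu(\kappa Q)$ over the dyadic cubes $Q\subseteq Q_0$ of any one side length is at most $CP(S)$.

**Lemma 2.6.** *There is an odd integer $\kappa=\kappa(L)$ with the following property. Every $S\ne\emptyset,Q_0$ has a labeling in which $\lambda_{Q_0}$ is constant, $\lambda_Q=2\cdot1_S-1$ on unit cubes, and*
$$\sum_Q\beta_Q^2r_Q^{L-1}\le CP(S),\qquad\quad \mu(\kappa Q)\ge c\,r_Q^{L-1}\ \text{ whenever }\beta_Q>0 .$$

*Proof:* *Step 1: an energy bound.* Let $Z$ be a standard Gaussian vector in $\mathbb R^L$, and let $\Phi,\varphi$ be the standard normal distribution function and density. Define the smooth periodic functions
$$f_t(\xi)=\mathbb P(\xi+tZ\in S),\qquad h_t=\Phi^{-1}(f_t),\qquad u_t=th_t .$$
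For a unit vector $e$ we have $t\,\partial_ef_t=\mathbb E[1_S(\xi+tZ)\,Z\cdot e]$. Among events of probability $f_t(\xi)$, a half-space maximizes this expectation, and gives $\varphi(h_t)$. Hence $|\nabla u|\le1$.

The operator $\mathcal D=t^{-1}\partial_t-\Delta$ annihilates $f$. The chain and product rules give
$$\mathcal Dh=-h|\nabla h|^2,\qquad \mathcal D\varphi(h)=\varphi(h)|\nabla h|^2,\qquad \mathcal D\big(\varphi(h)|\nabla h|^2\big)=-\varphi(h)\big(|\nabla h|^4+2|\nabla^2h|^2\big).$$
Let $\mathcal E(t)=\int\varphi(h)(t^{-1}+t|\nabla h|^2)$, integrated over a period cell. The last two identities yield
$$\mathcal E'(t)=-t^{-2}\int\varphi(h)\,\Theta,\qquad \Theta=(1-|\nabla u|^2)^2+2t^2|\nabla^2u|^2 .$$
By Cauchy–Schwarz, $\varphi(h_1)\le\min(f_1,1-f_1)^{1/2}\le Ce^{-\operatorname{dist}(\xi,\partial S)}$. Summing over the unit faces of $\partial S$ gives $\mathcal E(1)\le CP(S)$. Since $\mathcal E\ge0$,
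$$\int_1^\infty\!\!\int_{Q_0}t^{-2}\varphi(h)\,\Theta\,d\xi\,dt\le CP(S).\tag{9}$$

*Step 2: relevant cubes.* For $Q$ of side $r$, let $A_Q$ be a best $L^2(Q)$ approximation of $u_r$ by an affine function with unit gradient. Then $\bar h_Q=A_Q(\xi_Q)/r$ is the mean of $h_r$ on $Q$. Call $Q\ne Q_0$ *relevant* unless $\bar h_Q$ and $\bar h_{\hat Q}$ are both above $K$ or both below $-K$.

If $Q$ is relevant, continuity gives $|h|\le K$ somewhere in the box $\hat Q\times[r,2r]$. Each $h_t$ is $t^{-1}$-Lipschitz, so the semigroup property gives
$$\mathbb E\,\Phi(h_r-2|Z|)\le f_t\le\mathbb E\,\Phi(h_r+2|Z|)\qquad(r\le t\le2r).$$
Therefore $|h|\le C$ on the entire box.

In particular $c\le f_r(\xi_Q)\le1-c$. For large $\kappa$, both $S$ and its complement then have volume at least $cr^L$ in $\kappa Q$. The relative isoperimetric inequality gives
$$\mu(\kappa Q)\ge cr^{L-1}.\tag{10}$$
Let $\varepsilon_Q^2$ be the mean of $\Theta$ on the box. The boxes have bounded overlap, so (9) implies
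$$\sum_{Q\text{ relevant}}\varepsilon_Q^2r_Q^{L-1}\le CP(S).\tag{11}$$

*Step 3: comparison with the parent.* Fix a relevant $Q$. Choose $t_0\in[r,2r]$ at which the mean of $\Theta$ on $\hat Q$ is at most $\varepsilon_Q^2$. Let $\|\cdot\|$ denote the root mean square on $\hat Q$. Two applications of the Poincaré inequality give an affine $A$ with
$$\|\nabla u_{t_0}-\nabla A\|\le C\varepsilon_Q,\qquad \|u_{t_0}-A\|\le Cr\varepsilon_Q.$$
Since $0\le1-|\nabla u|\le\sqrt\Theta$, the length of $\nabla A$ is within $C\varepsilon_Q$ of $1$. We may thus take $|\nabla A|=1$, at the cost of larger constants.

The identity for $\mathcal Dh$ reads $\partial_tu=t\Delta u+h(1-|\nabla u|^2)$, so $|\partial_tu|\le C\sqrt\Theta$ on the box. Hence $\|u_t-A\|\le Cr\varepsilon_Q$ for $t=r$ and $t=2r$. By the minimality of $A_Q$ and $A_{\hat Q}$, and the equivalence of norms on affine functions,
$$\delta_Q:=r^{-1}\|A_Q-A_{\hat Q}\|_{L^\infty(Q)}\le C\varepsilon_Q .$$

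*Step 4: the labeling.* If $|\bar h_Q|\le K$, let $\lambda_Q$ be an element of $\mathcal N_Q$ nearest to $A_Q$. Otherwise let $\lambda_Q=\operatorname{sign}\bar h_Q$. Cubes that are not relevant have $\beta_Q=0$.

For relevant cubes we claim that $\beta_Q\le4\theta+\delta_Q$. This is immediate if $\beta_Q=0$ or both labels are affine. Two cases remain, and in both $\beta_Q=1\le\delta_Q$.

- The label $\lambda_Q$ is constant, say $+1$, and $\lambda_{\hat Q}\le0$ at some point of $Q$. At that point $A_Q\ge(K-\sqrt L/2)r\ge3r$, while $A_{\hat Q}\le2\theta r\le2r$.
- The label $\lambda_Q$ is affine and $\lambda_{\hat Q}$ is constant. Then $|A_Q(\xi_Q)|\le Kr$, while $|A_{\hat Q}(\xi_Q)|\ge(2K-\sqrt L/2)r$.

There are $J$ levels, so (10) and (11) give $\sum\beta_Q^2r_Q^{L-1}\le C(\theta^2J+1)P(S)\le CP(S)$.

Finally, replace $\lambda_{Q_0}$ by $+1$ if it is affine; its children are relevant in that case. Give the unit cubes their prescribed labels. A unit cube farther than a large constant from $\partial S$ already had the correct constant label, as did its parent, so it keeps $\beta_Q=0$. Every other unit cube satisfies (10) once $\kappa$ is large. Only two levels of the numbers $\beta_Q\le C$ have changed. By (10), they contribute at most $CP(S)$. $\square$

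**Proposition 2.7.** *Let $\mathbf g$ be a standard Gaussian vector. With probability at least $1/2$,*
$$|\langle\mathbf g,\mathbf W_0\mathbf z\rangle|\le C\sqrt{J\tau_L(J)}\ \mathrm{TV}(\mathbf z)\qquad\text{for all arrays }\mathbf z\text{ on }Q_0.\tag{12}$$

*Proof:* *Step 1: reduction to regular sets.* By the coarea formula it suffices to treat $\mathbf z=1_S$. Let $P(S;Q)$ count the edges cut by $S$ that have both ends in $Q$. Call $S$ *regular* if $P(S;Q)\le11L\,r_Q^{L-1}$ for every dyadic $Q$.

Suppose that some $Q$ has $P(S;Q)>4Lr_Q^{L-1}$, and take a minimal one. Counting the edges in its children and between them gives $P(S;Q)\le9Lr_Q^{L-1}$. At most $2Lr_Q^{L-1}$ edges leave $Q$. Hence $S\cap Q$ is regular, and
$$P(S\cap Q)\le\tfrac32P(S;Q),\qquad P(S\setminus Q)\le P(S)-\tfrac12P(S;Q).$$
Repeating this splits $S$ into regular sets of total perimeter at most $3P(S)$. We may therefore assume that $S$ is regular, and so $\mu(\kappa Q)\le Cr_Q^{L-1}$ for all $Q$.

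*Step 2: a union bound along chains.* For $\xi\in\kappa Q_0$ let $\mathcal F_\xi=\{Q\subseteq Q_0:\xi\in\kappa Q\}$. This family is closed under taking parents and has at most $\kappa^L$ cubes per level. It depends only on the unit cube containing $\xi$, so there are at most $C^J$ such families.

Fix one family $\mathcal F$ and any labeling of it with $\lambda_{Q_0}$ constant. Put
$$X_Q=\frac{\langle\mathbf g,\mathbf W_0a_Q\rangle}{\beta_Qr_Q^{L-1}},$$
with $X_Q=0$ when $\beta_Q=0$. Sums below omit $Q_0$. By (8), $|\mathbb EX_QX_{Q'}|\le C\tau_L(J)\,r_{Q'}/r_Q$ whenever $r_{Q'}\le r_Q$. Summing along rows, the covariance matrix has norm at most $v=C\tau_L(J)$. Thus
$$\mathbb E\exp\Big(\sum_{\mathcal F}X_Q^2/4v\Big)\le2^{|\mathcal F|/2}\le C^J.$$

Multiply by $\exp(-J\sum_{\mathcal F}\beta_Q^2)$ and sum over all labelings, applying (7) from the smallest cubes upward. Then sum over the families. The total is at most $C^J$. By Markov's inequality, with probability at least $1/2$,
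$$\sum_{Q\in\mathcal F}X_Q^2\le CJ\tau_L(J)\Big(1+\sum_{Q\in\mathcal F}\beta_Q^2\Big)\tag{13}$$
for all families and all such labelings.

*Step 3: integration over the boundary.* Use the labeling of Lemma 2.6 and integrate (13), with $\mathcal F=\mathcal F_\xi$, against $d\mu(\xi)$ on $\kappa Q_0$. The lemma and regularity give
$$c\sum_Qr_Q^{L-1}X_Q^2\le\sum_Q\mu(\kappa Q)X_Q^2\le CJ\tau_L(J)\,P(S).$$
By telescoping, $1_S-\sum_Qa_Q$ is constant on $Q_0$. Therefore
$$|\langle\mathbf g,\mathbf W_01_S\rangle|\le\Big(\sum_Q\beta_Q^2r_Q^{L-1}\Big)^{1/2}\Big(\sum_Qr_Q^{L-1}X_Q^2\Big)^{1/2}\le C\sqrt{J\tau_L(J)}\,P(S).\qquad\square$$

*Proof of Theorem 2.2:* Write $m=m_2$. Take the least $J$ with $T:=d\,2^{-JL}\le m/128$. Then $1\le J\le C\Lambda_m$. Divide the array into $T$ cubes of side $2^J$. The coordinates of $\mathbf W\mathbf z$ split into one block for each cube and $T$ coarse coordinates.

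The vectors satisfying (12) form a closed set of Gaussian measure at least $1/2$. By Gaussian isoperimetry, the expected squared distance of a standard Gaussian vector from this set is at most $1$. Applying this in every block of a standard Gaussian $\mathbf g\in\mathbb R^d$, we get
$$\langle\mathbf g,\mathbf W\mathbf z\rangle\le w\,\mathrm{TV}(\mathbf z)+\zeta(\mathbf g)\|\mathbf W\mathbf z\|_2\quad\text{for all }\mathbf z,$$
where $w=C\sqrt{J\tau_L(J)}$ and $\mathbb E\zeta^2\le2T$. So the set
$$\mathcal S=\{\mathbf W\mathbf z:\ \|\mathbf W\mathbf z\|_2=1,\ w\,\mathrm{TV}(\mathbf z)\le\sqrt m/8\}$$
has Gaussian width $\mathbb E\sup_{\mathbf v\in\mathcal S}\langle\mathbf g,\mathbf v\rangle\le\sqrt m/4$.

Gordon's theorem [16] states that for a subset of the sphere of width $w_0$, the infimum of $\sqrt m\|\mathbf\Gamma\mathbf v\|_2$ over it is at least $\sqrt{m-1}-w_0-t$ with probability at least $1-e^{-t^2/2}$. With $t=\sqrt m/4$ we get $\|\mathbf\Gamma\mathbf v\|_2\ge1/4$ on $\mathcal S$. Every $\mathbf z$ thus satisfies either $\|\mathbf W\mathbf z\|_2\le4\|\mathbf B\mathbf z\|_2$ or $\|\mathbf W\mathbf z\|_2\le8w\,\mathrm{TV}(\mathbf z)/\sqrt m$. $\square$

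## 3. Epilogue – Can Other Measurements Do Better?

The iterated logarithm for $L=3$ might look like an artifact of Gaussian sampling. We now show that every matrix incurs it.

**Theorem 3.1 (Lower bound for all sensing matrices).** *Let $\nu>0$ and $1\le m<d$. If $L\in\{2,3\}$, assume that $m\ge d^\nu$. Then every $\mathbf M\in\mathbb R^{m\times d}$ has a null vector $\mathbf z\ne0$ with*
$$\|\mathbf W\mathbf z\|_2\ge c_{L,\nu}\min\{1,\omega_L(m)\}\,\mathrm{TV}(\mathbf z).$$

*Proof:* For $1<q\le2$, the Garnaev–Gluskin bound [17], [13, Chapter 10] provides a null vector $\mathbf z\neq0$ with
$$\|\mathbf z\|_q\ge c_q\min\{1,\Lambda_m/m\}^{1-1/q}\|\mathbf z\|_1 .\tag{14}$$
Since $\mathrm{TV}(\mathbf z)\le2L\|\mathbf z\|_1$, the case $q=2$ proves the theorem when $L\ge4$ or $\Lambda_m$ is bounded.

So let $L\in\{2,3\}$ and let $\Lambda_m$ be large. Take the largest $J$ with $16^J\le m$ and $Jm\,8^{LJ}\le d$. Then $J\ge c_{L,\nu}\Lambda_m$, and we may assume that $J$ is large. We shall find a null vector with ratio at least $c\sqrt{J\tau_L(J)/m}$. In this proof $\theta=c_0J^{-1/2}$, where $c_0$ is a small constant.

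*Step 1: a tree of surfaces.* Choose $T=Jm$ disjoint dyadic *root cubes* of side $R=8^J$. In each use coordinates $(\xi,y)\in\mathbb R^{L-1}\times\mathbb R$, with the origin at its center. Place a base simplex in $\{y=0\}$ with a vertex at the origin. It is an interval of length $R/4$ if $L=2$, and a right isosceles triangle with legs $R/4$ if $L=3$.

Subdivide each simplex regularly into $4^{L-1}$ similar children, and repeat. Simplices of level $j$ have size $r_j=4^{-j-1}R$. For a simplex $I$, let $b_I$ be affine on each child, equal to $1$ at the subdivision vertices interior to $I$, and equal to $0$ at the others. It vanishes on $\partial I$ and equals $1$ on some child $I'$.

Let $\xi$ be uniform on the disjoint union $\mathcal B$ of the bases, and let $s=(s_0,\dots,s_{J-1})$ be independent uniform signs. A *node* $v$ of level $j<J$ is an event that specifies the level $j$ simplex $I\ni\xi$ and the signs $s_0,\dots,s_{j-1}$. Write $v^\pm=v\cap\{s_j=\pm1\}$.

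Set $f_0=0$. On a node of level $j$ define
$$f_{j+1}=\begin{cases}f_j+\theta r_js_jb_I,&|\nabla f_j|\le1\quad(\text{the node is }\textit{alive}),\\ f_j,&\text{otherwise.}\end{cases}$$
Here $f_j$ is affine in $\xi$ on the node. Each $f_J(\cdot,s)$ is continuous on each base, with slope at most $2$.

Let $\mathcal X$ be the span of the functions $s_j1_v$, where $j$ is the level of $v$. For $F\in\mathcal X$ define, in each root cube,
$$(UF)(\xi,y)=\frac{2^{-J}}{|\mathcal B|}\sum_sF(\xi,s)\,1_{\{y<f_J(\xi,s)\}}\qquad(\xi\in\mathcal B),$$
and put $UF=0$ elsewhere. As $\sum_sF(\xi,s)=0$, the support stays away from the boundaries of the root cubes. Let $\mathbf z_F$ be the array of averages of $UF$ on unit cubes.

The function $U(s_j1_v)$ has no jumps across the vertical walls above simplex boundaries. Inside $I$ this follows from the continuity of $f_J$. On $\partial I$ it holds because $f_J$ does not depend on $s_j$ there, so the terms cancel. By linearity, no $UF$ has such jumps. Between the walls, $UF$ is a combination of indicators of subgraphs with slope at most $2$. Its variation is therefore at most $C\,\mathbb E|F|$, and averaging gives
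$$\mathrm{TV}(\mathbf z_F)\le C\,\mathbb E|F|.\tag{15}$$

Let $\|F\|_W$ be the $\ell_2$ norm of the entries of $\mathbf W\mathbf z_F$ that belong to dyadic cubes contained in root cubes. Applying (2) and (15) in each root cube gives
$$\|F\|_W^2\le C\sum_{v\text{ of level }0}\big(\mathbb E[|F|1_v]\big)^2.\tag{16}$$

*Step 2: moving mass between surfaces.* Let $G\in1+\mathcal X$ be nonnegative. It is the density of a probability $\mathbb P_G$, with expectation $\mathbb E_G$. Under $\mathbb P_G$ the root is uniform, and $\xi$ is uniform on $I$ given $v^\pm$. Indeed, every deeper term of $G$ contains a later sign and averages to zero.

It follows that $\nabla f_j$ is a $\mathbb P_G$-martingale with increments at most $C\theta$. For small $c_0$, Chebyshev's inequality shows that at each level the nodes that are not alive have probability at most $C\theta^2J\le1/4$.

For an alive node with $\mathbb P_G(v^\pm)>0$ put
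$$\zeta_v=\frac{1_{v^+}}{\mathbb P_G(v^+)}-\frac{1_{v^-}}{\mathbb P_G(v^-)}.$$
Expanding $G$ shows that $G\zeta_v$ equals $2s_j1_v/\mathbb P(v)$ plus terms from deeper nodes. Thus $G\zeta_v\in\mathcal X$, and $\mathbb E|G\zeta_v|=2$. We claim that
$$\|G\zeta_v\|_W^2\ge\gamma^2:=c\,\tau_L(J)/J.\tag{17}$$

Write $r=r_j\ge2^J$ and $U(G\zeta_v)=p/|I|$. For $\xi\in I$, the value $p(\xi,y)$ is the difference of the conditional probabilities of $\{y<f_J\}$ given $(\xi,v^+)$ and given $(\xi,v^-)$. On $v^\pm$ we have $|f_J-f_j\mp\theta rb_I|\le\theta r/3$. Consequently:

- $|p|\le1$, and $p=0$ when $|y-f_j|>2\theta r$;
- above $I'$ we have $p\ge0$, and $p=1$ when $|y-f_j|<\theta r/2$.

Let $e(\rho)$ be the squared $L^2$ norm of $p$ after averaging on dyadic cubes of side $\rho$. Summing over dyadic $\rho$,
$$|I|^2\|G\zeta_v\|_W^2=\sum_{2\le\rho\le R}\rho^{L-2}\big(e(\rho/2)-e(\rho)\big),\qquad R^{L-2}e(R)\le C\theta^2r^{2L-2}.$$
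For $L=2$ the sum is $e(1)-e(R)\ge c\theta r^2-C\theta^2r^2$, which gives (17).

For $L=3$ the sum is at least $\sum_{\rho<R}\rho\,e(\rho)-Re(R)$. Let $\theta r\le\rho\le cr$. There are at least $c(r/\rho)^2$ dyadic columns of width $\rho$ above $I'$. In each, $p$ has integral at least $\theta r\rho^2$, carried by at most $C$ cubes. So $\rho\,e(\rho)\ge c\theta^2r^4$. The sum is then at least $\theta^2r^4(c\log(1/\theta)-C)$, which again gives (17).

*Step 3: an extremal mixture.* The space $\mathcal Z=\{F\in\mathcal X:\mathbf M\mathbf z_F=0\}$ has codimension at most $m$. Put $\lambda=C_1m/(\gamma J)^2$, where the constant $C_1$ is chosen at the end. Suppose, for a contradiction, that
$$\lambda\|F\|_W^2\le(\mathbb E|F|)^2/900\qquad\text{for all }F\in\mathcal Z.\tag{18}$$
Since $1/\lambda=cJ\tau_L(J)/m$, any $F$ violating (18) proves the theorem by (15).

Consider the pairs $(G,V)$ with $0\le G\in1+\mathcal X$, $V\in\mathcal X$, $\mathbb E|V|\le1$ and $G-1+V\in\mathcal Z$. They form a compact set containing $(1,0)$. Choose a pair that minimizes
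$$\Psi(G,V)=J^{-1}\mathbb E[G\log G]+\mathbb E|V|-\lambda\|G-1+V\|_W^2.$$
The minimum is at most $0$, and $\mathbb E|G-1+V|\le3$. So (18) gives
$$J^{-1}\mathbb E[G\log G]+\mathbb E|V|\le1/100 .\tag{19}$$

Call $v$ *good* if it is alive, $\mathbb P_G(v)>0$, and $\mathbb P_G(v^+\mid v)\in[1/4,3/4]$. By the chain rule for relative entropy and Pinsker's inequality, a node violating the last condition contributes at least $\mathbb P_G(v)/8$ to $\mathbb E[G\log G]$. The probabilities of all nodes sum to $J$. Hence
$$\sum_{v\text{ good}}\mathbb P_G(v)\ge J-J/4-8J/100\ge J/2.$$

*Step 4: a direction in the null space.* The functions $\zeta_v$ of the good nodes are orthogonal in $L^2(\mathbb P_G)$, and $\mathbb E_G\zeta_v^2\le16/(3\mathbb P_G(v))$. Within their span $\mathcal Y$, let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{\zeta:G\zeta\in\mathcal Z\}$. Its trace is at most $m$, so
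$$\sum_{v\text{ good}}\mathbb P_G(v)\,\mathbb E_G(\Pi\zeta_v)^2\le16m/3.$$
Fix a good $v$ for which $\zeta=\Pi\zeta_v$ satisfies $\mathbb E_G\zeta^2\le11m/J$.

Each root has probability $1/T$. By (16) and Cauchy–Schwarz, $\|G\zeta\|_W^2\le C\,\mathbb E_G\zeta^2/T\le C/J^2$. For large $J$, (17) now gives
$$F_0=G(\zeta_v-\zeta)\in\mathcal Z,\qquad \|F_0\|_W\ge\gamma/2 .$$

*Step 5: the step size.* To keep the density nonnegative, we truncate $\zeta$ by a stopping time. Let $D_j$ be the part of its expansion in $\mathcal Y$ that comes from nodes of level $j$. Then $S_j=\sum_{i<j}D_i$ is a $\mathbb P_G$-martingale with $S_J=\zeta$.

On each node of level $j$, let $D_j^*$ be the larger of the two values of $|D_j|$. Only good nodes contribute, so $D_j^*\le3|D_j|$. Put $Y_j=|S_j|+D_j^*$ and $Y=\max_jY_j$. Then $Y\le7\max_j|S_j|$, and Doob's inequality gives $\mathbb E_GY^2\le Cm/J$.

For $a>0$ let
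$$\zeta^a=\sum_jD_j\,1_{\{aY_i\le1\text{ for all }i\le j\}}.$$
The indicator is constant on nodes of level $j$. Hence $\zeta^a\in\mathcal Y$ and $\mathbb E_G(\zeta^a)^2\le\mathbb E_G\zeta^2$. By construction,
$$|a\zeta^a|\le1,\qquad |\zeta-\zeta^a|\le2Y1_{\{aY>1\}}.$$

Consider the $J$ values $a_i=2^iJ^2/m$, $1\le i\le J$. Pointwise, $\sum_ia_i^{-1}Y1_{\{a_iY>1\}}\le2Y^2$. So one of these values, $a$, satisfies
$$a\,\mathbb E_G|\zeta-\zeta^a|\le4a^2\,\mathbb E_GY^2/J\le C\delta,\qquad\delta:=a^2m/J^2.$$
Also $a\le\delta\le J^24^{-J}$, because $m\ge16^J$.

*Step 6: the contradiction.* Define
$$G^\pm=G(1\mp a\zeta^a),\qquad V^\pm=V\pm aG(\zeta_v-\zeta+\zeta^a).$$
Then $G^\pm\ge0$ and $G^\pm+V^\pm=G+V\pm aF_0$. Moreover,
$$\mathbb E|V^\pm|\le\mathbb E|V|+2a+C\delta\le\mathbb E|V|+C\delta.$$
By (19), both pairs are feasible when $J$ is large.

We have $\frac12\sum_\pm(1\pm t)\log(1\pm t)\le t^2$ for $|t|\le1$. Averaged over the two signs, the first term of $\Psi$ therefore grows by at most $J^{-1}a^2\mathbb E_G\zeta^2\le11\delta$. The parallelogram law, applied to the last term, gives
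$$\tfrac12\sum_\pm\Psi(G^\pm,V^\pm)-\Psi(G,V)\le C\delta-\lambda a^2\gamma^2/4=(C-C_1/4)\,\delta .$$
Here $C$ does not depend on $C_1$. Choosing $C_1>4C$ contradicts minimality. $\square$

**Corollary 3.2 (Optimality of Theorem 2.3).** *Fix $\nu>0$ and $C_0\ge1$. Let $d$ be large and $d^\nu\le k\le d^{1-\nu}$. Suppose that some $\mathbf M\in\mathbb R^{m\times d}$ and some decoder satisfy, for all $\mathbf x$ and without noise,*
$$\|\mathbf W(\hat{\mathbf x}-\mathbf x)\|_2\le\rho\,\sigma_k(\mathbf\Omega\mathbf x)/\sqrt k .$$
*If $m\le C_0k\Lambda_k$, then $\rho\ge c\sqrt{\tau_L(\Lambda_k)}$. If $\rho\le C_0$, then $m\ge c\,k\Lambda_k\tau_L(\Lambda_k)$. Here $c$ depends only on $L$, $\nu$ and $C_0$.*

*Proof:* The decoder maps $0$ to $0$, so every null vector has $\|\mathbf W\mathbf z\|_2\le\rho\,\mathrm{TV}(\mathbf z)/\sqrt k$. For both claims we may assume that $m\le C_0k\Lambda_k\tau_L(\Lambda_k)$. Append zero rows to reach $m'=\max(m,k)$ rows. Then $\Lambda_{m'}\ge c\Lambda_k$, and Theorem 3.1 gives $\rho^2\ge c\,k\Lambda_k\tau_L(\Lambda_k)/m'$. The first claim follows. If $\rho\le C_0$ and $d$ is large, this inequality forces $m'>k$, so $m'=m$ and the second claim follows. $\square$

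**Remark 3.3.** The same argument with (14) shows that for $L\ge4$ the factor $k^{1/q-1}$ in Corollary 2.4 is optimal whenever $m\le C_0k\Lambda_k$ and $m<d$. No lower bound on $k$ is needed.

## 4. Discussion and Conclusion

We have determined the cost of scale invariant recovery for finite difference operators. When $k$ is a power of $d$, a uniform guarantee without loss needs a number of measurements of exact order
$$k\log^{3/2}(d/k)\quad(L=2),\qquad k\log(d/k)\log\log(d/k)\quad(L=3),\qquad k\log(d/k)\quad(L\ge4).$$
Sampling in the transform domain attains these orders with any synthesis program that satisfies (4) at the usual sampling rate.

Our constants depend on $L$, and the lifting matrix $\mathbf B$ is a weighted Gaussian matrix rather than an arbitrary restricted isometry. Two questions remain for $L=3$. The lower bound is proved only for $m\ge d^\nu$. We also do not know whether the factor $(\log\log(d/k))^{1/3}$ in the $\ell_{3/2}$ bound of Corollary 2.4 is necessary.
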